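\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{Optimal Mixing for the Hardcore Model up to the Non-Backtracking Threshold: Entropy Decay without Modified Log-Sobolev Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Glauber dynamics for the hardcore model on an $n$-vertex graph of maximum degree $\Delta$ is known to mix in $O_\delta(n\log n)$ steps when the fugacity has relative gap $\delta$ to the uniqueness threshold $\lambda_c(\Delta-1)$. The bound does not involve $\Delta$, but the hypothesis does. We remove the maximum degree from the hypothesis as well. If the non-backtracking spectral radius of the graph is at most $d$ and $\lambda\le(1-\delta)\min\{\lambda_c(d),e^2\}$, then the Glauber dynamics mixes in $O_{d,\delta}(n\log n)$ steps, whatever the degrees. The threshold is sharp for every integer $d\ge2$. As a corollary, for $d\ge5/3$ the mixing time on the random graph $G(n,d/n)$ is $\Theta(n\log n)$ for all fixed $\lambda<\lambda_c(d)$. The best previous bound was $n^{1+O(1/\log\log n)}$.

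In this generality the optimal modified log-Sobolev inequality is false, already on stars. We show that relative entropy still decays at the optimal rate, up to a constant prefactor. The proof establishes entropic independence without degree bounds, and then uses it to contract a Lyapunov function built from the entropies of randomly thinned configurations.
\end{abstract}

\section{Introduction}

The hardcore model on a graph $G=(V,E)$ with fugacity $\lambda>0$ is the distribution $\mu(\sigma)\propto\lambda^{|\sigma|}$ on independent sets $\sigma\subseteq V$. Its Glauber dynamics is the Markov chain $P=\frac1n\sum_{v\in V}P_v$, where $n=|V|$ and $P_v$ resamples the state of $v$ given all other vertices. For real $d>1$, let
\[ \lambda_c(d):=\frac{d^d}{(d-1)^{d+1}}. \]
For integer $d$ this is the uniqueness threshold of the $d$-ary tree.

On graphs of maximum degree $\Delta$, the range $\lambda\le(1-\delta)\lambda_c(\Delta-1)$ is well understood. Spectral independence gave polynomial mixing \cite{ALO}, and then mixing in $O_{\delta,\Delta}(n\log n)$ steps \cite{CLV21}. Anari, Jain, Koehler, Pham, and Vuong \cite{EI2} removed the dependence on $\Delta$: their main theorem is that a ``balanced'' variant of the Glauber dynamics mixes in $O_\delta(n\log n)$ steps. The same bound for the standard dynamics followed in \cite{CE,CFYZ22}.

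The maximum degree remains in the hypothesis of these theorems, and a single vertex of high degree shrinks their range of $\lambda$ to almost nothing. They say nothing about constant fugacity on $G(n,d/n)$, for example. A more robust measure of branching is the spectral radius $\rho(G)$ of the \emph{non-backtracking matrix} $\mathsf B$. This matrix is indexed by directed edges, with $\mathsf B_{uv,vw}=1$ for $w\ne u$ and all other entries zero. We always have $\rho(G)\le\Delta-1$, with equality for regular graphs. On the other hand, $\rho(G)$ vanishes on forests and does not change when trees are attached to $G$. Efthymiou \cite{Eft22} proposed seeking mixing bounds in terms of this matrix, and later obtained such bounds for graphs of bounded degree \cite{Eft24}.

In this work we prove optimal mixing with $\rho(G)$ in place of $\Delta-1$, with no restriction on degrees or girth.

\subsection{Our results}

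\paragraph{Optimal mixing of the Glauber dynamics.}

\begin{theorem}\label{thm:main}
Let $d>1$ and $\delta\in(0,1)$. There is $K=K(d,\delta)$ such that the following holds. Let $\mu$ be the hardcore model on an $n$-vertex graph $G$, where
\[ \rho(G)\le d\qquad\text{and}\qquad\lambda\le(1-\delta)\min\{\lambda_c(d),e^2\}. \]
Then for every distribution $\nu$ on independent sets and every integer $t\ge0$,
\begin{equation}\label{eq:main}
\KL{\nu P^t}{\mu}\le Ke^{-t/(Kn)}\KL{\nu}{\mu}.
\end{equation}
From any initial state, the chain is within total variation distance $\epsilon\le 1/2$ of $\mu$ after $O_K(n\log(n/\epsilon))$ steps. If $G$ has maximum degree at most $bd$, then $K$ can also be chosen to depend only on $b$ and $\delta$.
\end{theorem}

Taking $d=\Delta-1$ and $b=3/2$ recovers the $O_\delta(n\log n)$ bound of \cite{EI2,CE,CFYZ22}. Each step can be implemented in $O(1)$ expected time, so \emph{running time} $O_K(n\log(n/\epsilon))$ also suffices for sampling.

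\begin{remark}
The cap $e^2$ is inactive for $d\ge5/3$. For integer $d\ge2$ the threshold is sharp: for $\lambda>\lambda_c(d)$, mixing takes exponential time on random $(d+1)$-regular bipartite graphs \cite{MWW}. Some cap is needed as $d\to1$, since optimal mixing fails on certain trees at large fugacity \cite{RSVVY}. We do not claim that $e^2$ is the best cap. Nor do we know whether the mixing time can be bounded independently of both $d$ and $b$.
\end{remark}

\paragraph{Sparse random graphs and trees.}

\begin{corollary}\label{cor:random}
Fix $d>1$ and $0<\lambda<\min\{\lambda_c(d),e^2\}$. With probability $1-o(1)$, the Glauber dynamics for the hardcore model on $G(n,d/n)$ has mixing time $\Theta(n\log n)$.
\end{corollary}

The best previous bound in this range is $n^{1+O(1/\log\log n)}$, due to Efthymiou and Feng \cite{EF}. Theorem~\ref{thm:main} also gives $O(n\log n)$ mixing on every tree for fixed $\lambda<e^2$. Chen, Yang, Yin, and Zhang \cite{CYYZ}, improving on \cite{EHSV}, proved optimal relaxation time in that range, and optimal mixing time for trees of bounded degree.

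\begin{remark}
For the Ising model on $G(n,d/n)$, stars of high degree force mixing time $n^{1+\Omega(1/\log\log n)}$ \cite{MS}, so Theorem~\ref{thm:main} has no Ising analogue. The introduction of \cite{BGGS} states that this lower bound extends to the hardcore model. However, the hardcore dynamics has no bottleneck on a star \cite{EHSV,CYYZ}, and Corollary~\ref{cor:random} shows that the lower bound does not hold in our range.
\end{remark}

\paragraph{Failure of the modified log-Sobolev inequality.}
The prefactor in \eqref{eq:main} cannot be replaced by $1$. Take $\lambda=1$ on a star with center $o$ and $m=n-1$ leaves. Put $f(\{o\})=2^m$, and $f(S)=\max\{1,2^mm^{-2-2|S|}\}$ for sets $S$ of leaves. Then $f\ge1$ and $\E_\mu f=O(1)$, so $\Ent_\mu f=\Omega(m)$. Values of $f$ at adjacent states have ratio at most $m^2$. The Dirichlet form of $(f,\log f)$ is therefore at most
\[ \frac{\log m}{n}\Big(1+m\sum_Sm^{-2-2|S|}\Big)=O\Big(\frac{\log n}{n}\Big). \]
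So the modified log-Sobolev constant is $O(n^{-2}\log n)$.

\subsection{Techniques}

\paragraph{Ordering the vertices by height.}
A bound on $\rho(G)$ does not bound the number of paths leaving a vertex. It does give an order on $V$ in which at most $2d^\ell$ paths of length $\ell$ from any vertex end at their highest point. This resembles the weak coloring numbers of \cite{KY}, and the use of spectral weights on vertices goes back to \cite{Hayes}. If spins are revealed from the top down, only the reversals of such paths carry influence.

\paragraph{Entropic independence without marginal stability.}
Entropic independence \cite{EI1} bounds the total divergence of the one-site marginals by the divergence of the whole distribution. The arguments of \cite{EI2,CE,CFYZ22} use the fact that pinning increases a marginal by at most a constant factor. This fails when $\lambda\Delta$ is large. We prove a weaker stability estimate, tailored to the pinnings that occur along a path, and feed it into a martingale argument in the style of Marton \cite{Marton}.

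\paragraph{A Lyapunov function from thinning.}
Deleting each occupied vertex with probability $\theta$ is the first half of a step of the field dynamics \cite{CFYZ21}. Earlier works use it to lift a functional inequality from small fugacity. Here there is no such inequality to lift, since stars are an obstruction at every constant fugacity. Instead, we add to the relative entropy a weighted average over $\theta$ of the relative entropies of the thinned laws. We show that this sum contracts in every step of the Glauber dynamics. The general idea of contracting a functional equivalent to the entropy comes from hypocoercivity \cite{Villani}.

\subsection{Further related work}

Sinclair, Srivastava, \v Stefankovi\v c, and Yin \cite{SSSY} gave a deterministic polynomial-time approximate counting algorithm for $\lambda<\lambda_c(d)$ on graphs of connective constant $d$. Their contraction estimate was applied to sampling on $G(n,d/n)$ in \cite{BGGS,EF}, and we use a variant of it.

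The closest work to Theorem~\ref{thm:main} is \cite{Eft24}. It proves $O(n\log n)$ mixing below thresholds given by local connective constants and by norms of powers of non-backtracking matrices. These thresholds can exceed ours on graphs with many short cycles, but the constants depend on $\Delta$.

A different condition, in terms of the least adjacency eigenvalue, gives rapid mixing beyond uniqueness on random regular graphs \cite{CCCYZ}. For large $d$, Schiller \cite{Schiller} proved an $O(n^2)$ mixing bound on $G(n,d/n)$ in the larger range $\lambda=O(1/\sqrt d)$. Mixing exactly at the threshold is studied in \cite{CCYZ}.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the path expansion and the height order. Section~\ref{sec:ei} proves entropic independence, and Section~\ref{sec:small} proves a second inequality at small fugacity. Section~\ref{sec:comparison} shows that these two inequalities imply entropy decay. Section~\ref{sec:sampling} completes the proofs of the results above. Two numerical lemmas are proved in the appendix.

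\section{Preliminaries}\label{sec:prelim}

Since $\lambda_c$ is continuous and decreasing and $\lambda_c(3/2)>e^2$, we may increase $d$ and halve $\delta$ so that
\[ d\ge3/2,\qquad\rho(G)<d,\qquad\lambda\le\bar\lambda:=(1-\delta)\min\{\lambda_c(d),e^2\}. \]
Note that $\bar\lambda d\le16$. Until the end of Section~\ref{sec:small}, $C$ denotes a constant that depends only on $d$ and $\delta$ and may change from line to line. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. Paths are always self-avoiding.

\subsection{Hardcore models and entropy}

A \emph{model} is a hardcore measure $\mu(\sigma)\propto\prod_{v\in\sigma}\lambda_v$ on $G$ with all $\lambda_v\in[0,\bar\lambda]$. To \emph{delete} a vertex is to set its fugacity to zero. Conditioning on the spins of a set amounts, on the other vertices, to deleting that set and the neighbors of its occupied vertices. We write $\sigma_v$ for the indicator of $v\in\sigma$, and $\nu_v=\E_\nu\sigma_v$. Distributions $\nu$ are always supported within the support of the model at hand.

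Let $h(a,b)=a\log(a/b)-a+b$. This function is nonnegative, jointly convex and homogeneous of degree one, and $\KL\nu\mu=\sum_\sigma h(\nu(\sigma),\mu(\sigma))$.

\begin{lemma}\label{lem:h}
For $a,m\ge0$, $b>0$ and $t\in\mathbb R$:
\begin{enumerate}
\item[(a)] $(\sqrt a-\sqrt b)^2\le h(a,b)\le(a-b)^2/b$;
\item[(b)] $at\le h(a,b)+b(e^t-1)$;
\item[(c)] $h(a,b)\le2h(a,m)+(m-b)^2/b$;
\item[(d)] $h(a,b)\le\log(e/\theta)\,h(b,a)$ if $0<\theta\le1$ and $a\le b/\theta$;
\item[(e)] $(3+\log(1/b))(a-b)^2\le9h(a,b)$ if $a,b\le1$.
\end{enumerate}
\end{lemma}

We also use the chain rule, the data processing inequality, and the variational inequality $\E_\nu X\le\KL\nu\mu+\log\E_\mu e^X$.

\subsection{The self-avoiding walk expansion}

For a model $\mu$, a vertex $u$ and $J\subseteq N(u)$, let
\[ s(u,J)=-\log\mu(\sigma\cap J=\emptyset\mid u\notin\sigma),\qquad s_u=s(u,N(u)). \]
Then
\begin{equation}\label{eq:basic}
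\frac{\mu_u}{1-\mu_u}=\lambda_ue^{-s_u},\qquad
-\log\mu\big(\sigma\cap(J\cup\{u\})=\emptyset\big)=\log(1+\lambda_ue^{-s_u})+s(u,J).
\end{equation}

We recall the recursion of Weitz \cite{Weitz}. Fix any ordering of each neighborhood. For a path $\gamma=(w_0,\dots,w_\ell)$ from $u=w_0$, put $\mu^{(0)}=\mu$. Obtain $\mu^{(i+1)}$ from $\mu^{(i)}$ by deleting $w_i$ and the set $J_i$ of neighbors of $w_i$ that precede $w_{i+1}$. Let $p_i$ and $s_i$ be the marginal of $w_i$ and the value of $s_{w_i}$ in $\mu^{(i)}$. Write $p_\gamma=p_\ell$ and $s_\gamma=s_\ell$. Then
\begin{equation}\label{eq:recursion}
s_\gamma=-\sum_w\log(1-p_{\gamma w}),\qquad\frac{p_\gamma}{1-p_\gamma}=\lambda_\gamma e^{-s_\gamma}.
\end{equation}
Here $\gamma w$ ranges over the paths extending $\gamma$ by one edge. The number $\lambda_\gamma$ is $0$ if $w_\ell$ was deleted along the way, and is $\lambda_{w_\ell}$ otherwise. Differentiating the log-odds of $u$ with respect to $\log\lambda_v$ gives the usual formula for influences \cite{CLV20}: if $\lambda_u>0$ and $v\ne u$, then
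\begin{equation}\label{eq:influence}
\mu(v\in\sigma\mid u\in\sigma)-\mu(v\in\sigma\mid u\notin\sigma)=\sum_{\gamma:u\to v}(-1)^\ell p_1\cdots p_\ell .
\end{equation}

The first inequality below is the source of the constant $e^2$, which also appears in \cite{CYYZ}. The second is a variant of the contraction estimate of \cite{SSSY}.

\begin{lemma}\label{lem:contraction}
There are $\kappa=\kappa(d)\in(0,1)$ and $\eta=\eta(\delta)\in(0,1)$ with the following property. Let $q_1,\dots,q_k\in[0,1)$ and $s=-\sum_j\log(1-q_j)$, and suppose $0\le p/(1-p)\le\bar\lambda e^{-s}$. Then for all $t_j\ge0$ with $\sum_jt_j\le d$,
\[ p\sum_jq_j\le e^{-\eta(1+s)}\qquad\text{and}\qquad d\,p\sum_jq_jt_j^\kappa\le e^{-\eta(1+s)}. \]
\end{lemma}

For a path $\gamma$ from $u$ of length $|\gamma|=\ell\ge1$, define
\[ L(\gamma)=\sum_{i=1}^{\ell-1}(1+s_i)\ge\ell-1,\qquad W(\gamma)=p_1^2\cdots p_{\ell-1}^2\,p_\ell\,e^{\eta L(\gamma)}. \]
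Thus $\sum_{|\gamma|=1}W(\gamma)\le s_u$ and $W(\gamma w)=W(\gamma)\,p_\gamma p_{\gamma w}e^{\eta(1+s_\gamma)}$. Let $Y\ge0$ be any function on these paths with $\sum_wY(\gamma w)\le dY(\gamma)$. Lemma~\ref{lem:contraction} and induction on $\ell$ give
\begin{equation}\label{eq:energy}
\sum_wW(\gamma w)\le W(\gamma),\qquad
\sum_{|\gamma|=\ell}W(\gamma)Y(\gamma)^\kappa\le d^{1-\ell}s_u\max_{|\gamma|=1}Y(\gamma)^\kappa .
\end{equation}

\subsection{Heights and climbing walks}

Since $\rho(G)<d$, the vector $y=\sum_{k\ge0}d^{-k}\mathsf B^k\mathbf 1$ is finite. It satisfies the first identity below, and the second defines the \emph{height} $x_v$:
\begin{equation}\label{eq:heights}
y_{uv}=1+\frac1d\sum_{w\in N(v)\setminus\{u\}}y_{vw},\qquad x_v=1+\frac1d\sum_{w\in N(v)}y_{vw}.
\end{equation}
For every edge $uv$ we have $x_v=y_{uv}+y_{vu}/d$. Hence
\begin{equation}\label{eq:edge}
y_{uv}\le x_v\le y_{uv}+x_u/d,\qquad\text{and}\qquad x_u\le x_v\ \Longrightarrow\ y_{vu}\le y_{uv}\ \Longrightarrow\ x_v\le2y_{uv}.
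\end{equation}
Fix a total order $\succ$ on $V$ such that $u\succ v$ implies $x_u\ge x_v$. A non-backtracking walk is \emph{climbing} if its last vertex is its highest vertex in this order. For a non-isolated vertex $v$, put
\[ \beta_v=\min_{w\in N(v)}y_{wv}/x_v\le1, \]
and let $v^*$ be a neighbor attaining the minimum. By \eqref{eq:heights}, every vertex $w$ satisfies
\begin{equation}\label{eq:beta}
\sum_{v\in N(w)}\beta_vx_v\le dx_w .
\end{equation}

\begin{lemma}\label{lem:walks}
Let $v\in V$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] The heights of the last vertices of the climbing walks of length $\ell$ from $v$ sum to at most $2d^\ell x_v$. In particular, there are at most $2d^\ell$ such walks.
\item[(b)] At most $2\beta_vd^\ell$ of these walks have a first step other than $v^*$.
\item[(c)] There are at most $4(\ell+1)d^\ell$ non-backtracking walks of length $\ell$ from $v$ to any given vertex.
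\item[(d)] For all $R,\tau>0$ there is $C'=C'(d,R,\tau)$ such that any path of length $\ell$ in $G$ has at most $\tau\ell+C'$ vertices within distance $R$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the non-backtracking walks of length $\ell$ with first edge $vw$. By \eqref{eq:heights}, the values of $y$ on their last edges sum to at most $d^{\ell-1}y_{vw}$. For a climbing walk, \eqref{eq:edge} shows that the final height is at most twice this value. The final height is also at least $x_v$. Summing over all $w$ gives (a). Summing over $w\ne v^*$ gives (b), because $\sum_{w\ne v^*}y_{vw}\le dy_{v^*v}=d\beta_vx_v$.

For (c), cut the walk at a highest vertex. The first part and the reversal of the second part are climbing, so (a) applies to both.

For (d), take a breadth-first search tree rooted at $v$ and an integer $k\ge(2R+1)/\tau$. Each non-tree edge inside the ball of radius $R+k$ yields a different non-backtracking walk from $v$ to $v$ of length at most $2(R+k)+1$. By (c), the number of such edges is at most some $m=m(d,R,k)$. Cut the path into at most $\ell/k+1$ disjoint pieces of at most $k$ vertices each. A piece that meets the ball of radius $R$ lies in the ball of radius $R+k$. So all but $m$ of the pieces that meet it are paths in the tree, and such a path has at most $2R+1$ vertices in the ball. The total is at most $(2R+1)(\ell/k+1)+mk$.
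\end{proof}

\section{Entropic independence without degree bounds}\label{sec:ei}

This section proves the following theorem.

\begin{theorem}\label{thm:ei}
For every model $\mu$ and every distribution $\nu$,
\begin{equation}\label{eq:ei}
\sum_vh(\nu_v,\mu_v)\le C\,\KL\nu\mu .
\end{equation}
If all fugacities of $\mu$ are at most $\zeta\le\bar\lambda$, then for all $a\in\mathbb R^V$,
\begin{equation}\label{eq:si}
\Var_\mu\Big(\sum_va_v\sigma_v\Big)\le(1+C\sqrt\zeta)\sum_v\mu_va_v^2 .
\end{equation}
\end{theorem}

The main difficulty is that the factor $p_\ell$ in \eqref{eq:influence} can be much larger than the marginal $\mu_v$. We address this first.

\subsection{Stability of marginals}

\begin{lemma}\label{lem:sensitivity}
Let $\mu,\mu'$ be models whose fugacities agree outside $T\subseteq V$. Let $s,s'$ be their values of $s(u,J)$. For $\ell\ge1$, let $\Gamma_\ell$ be the set of paths $(u,w_1,\dots,w_\ell)$ with $w_1\in J$, $w_\ell\in T$ and $w_1,\dots,w_{\ell-1}\notin T$. Then
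\begin{equation}\label{eq:sens}
|\sqrt s-\sqrt{s'}|\le C\sum_{\ell\ge1}e^{-\eta\ell/2}\big(d^{1-\ell}|\Gamma_\ell|\big)^{(1+\kappa)/2}.
\end{equation}
If all fugacities of both models are at most $\zeta$, then also
\begin{equation}\label{eq:crude}
|s-s'|\le\sum_{\ell\ge1}\zeta^\ell|\Gamma_\ell| .
\end{equation}
\end{lemma}

\begin{proof}
By removing edges at $u$, we may assume $J=N(u)$. Stop the recursion \eqref{eq:recursion} at the paths in $\bigcup_\ell\Gamma_\ell$. Then $s$ and $s'$ are values of one function of the boundary data $p_\gamma\in[0,\bar\lambda/(1+\bar\lambda)]$.

Interpolate linearly between the two values of each $\sqrt{p_\gamma}$. The bounds \eqref{eq:energy} hold on the stopped tree throughout the interpolation, because they use only \eqref{eq:recursion}. For $\gamma\in\Gamma_\ell$,
\[ \Big|\frac{\partial s}{\partial\sqrt{p_\gamma}}\Big|=\frac{2p_1\cdots p_{\ell-1}\sqrt{p_\ell}}{1-p_\ell}\le Ce^{-\eta\ell/2}\sqrt{W(\gamma)}. \]
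Apply \eqref{eq:energy} with $Y(\gamma)$ equal to $d^{|\gamma|-\ell}$ times the number of paths in $\Gamma_\ell$ that begin with $\gamma$. This gives $\sum_{\Gamma_\ell}W\le s\,d^{1-\ell}(d^{1-\ell}|\Gamma_\ell|)^\kappa$. By Cauchy--Schwarz,
\[ \sum_{\gamma\in\Gamma_\ell}\sqrt{W(\gamma)}\le\sqrt s\,\big(d^{1-\ell}|\Gamma_\ell|\big)^{(1+\kappa)/2}. \]
So the derivative of $s$ along the interpolation is at most $\sqrt s$ times the right side of \eqref{eq:sens} in absolute value. Integrating proves \eqref{eq:sens}.

For \eqref{eq:crude}, note that $-\log(1-p_\gamma)=\log(1+\lambda_\gamma e^{-s_\gamma})$ lies in $[0,\zeta]$ and is $\zeta$-Lipschitz in $s_\gamma\ge0$. Now induct from the boundary to the root.
\end{proof}

Let $U_v=N[\{u:u\succ v\}]$. The next lemma says that deletions in $U_v$ can greatly increase the marginal of $v$ only if that marginal stays small compared with $\beta_v$.

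\begin{lemma}\label{lem:above}
Let $v$ be non-isolated, and obtain $\mu'$ from a model $\mu$ by deleting a subset of $U_v$. Then $(\mu'_v)^2\le C\mu_v(\mu'_v+\beta_v)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sensitivity} at $v$ with $J=N(v)\setminus\{v^*\}$ and $T=U_v$. The interior vertices of a path in $\Gamma_\ell$ are lower than $v$. Its last vertex is either higher than $v$ or adjacent to a vertex higher than $v$. So the path is climbing, or becomes a climbing path after one more step. By Lemma~\ref{lem:walks}(b), $|\Gamma_\ell|\le4\beta_vd^{\ell+1}$. Hence $\sqrt{s(v,J)}$ changes by at most $C\sqrt{\beta_v}$.

In every model $0\le s_v-s(v,J)\le\log(1+\bar\lambda)$. With $s_v$ computed in $\mu$, \eqref{eq:basic} therefore gives
\[ \mu'_v\le C\mu_v\exp\big(C\sqrt{\beta_vs_v}\big). \]
If $\beta_vs_v\le1$, then $\mu'_v\le C\mu_v$ and we are done. Otherwise, using $\mu_v\le\bar\lambda e^{-s_v}$,
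\[ (\mu'_v)^2\le C\mu_ve^{-s_v+C\sqrt{s_v}}\le C\mu_v/s_v\le C\mu_v\beta_v.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:path}
In any model, every path $\gamma$ of length $\ell\ge1$ ending at $v$ satisfies $p_\ell\le Ce^{\eta L(\gamma)/4}\mu^{(1)}_v$.
\end{lemma}

\begin{proof}
We may assume $p_\ell=\mu^{(\ell)}_v>0$, so that $v$ is never deleted. For $1\le i<\ell$, let $r_i$ be the distance from $w_i$ to $v$ in $G$. Let $E_i$ be the event that $J_i\cup\{w_i\}$ is unoccupied. By Bayes' rule,
\[ \mu_v^{(i+1)}/\mu_v^{(i)}=\mu^{(i)}(E_i\mid v\in\sigma)/\mu^{(i)}(E_i). \]
The numerator on the right is the probability of $E_i$ after deleting $T=N[v]$.

Apply Lemma~\ref{lem:sensitivity} at $w_i$, once with $J=J_i$ and once with $J=N(w_i)$. A path in $\Gamma_k$ ends at $v$ or can be extended to $v$ by one step. So $\Gamma_k$ is empty for $k<r_i-1$, and $|\Gamma_k|\le Ckd^k$ by Lemma~\ref{lem:walks}(c). Thus the square roots of $s(w_i,J_i)$ and $s_i$ change by at most $g_i=Ce^{-\eta r_i/4}$. The two quantities themselves change by at most
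\[ 2g_i\sqrt{s_i}+g_i^2\le\eta s_i/8+Cg_i^2. \]
The fugacity of $w_i$ changes only if $r_i=1$. Hence \eqref{eq:basic} gives
\[ \log\big(\mu_v^{(i+1)}/\mu_v^{(i)}\big)\le\eta s_i/4+C_1e^{-\eta r_i/2} \]
for some $C_1=C_1(d,\delta)$.

Choose $R$ with $C_1e^{-\eta R/2}\le\eta/8$, and apply Lemma~\ref{lem:walks}(d) with $\tau=\eta/(8C_1)$. This gives $\sum_iC_1e^{-\eta r_i/2}\le\eta\ell/4+C$. Summing over $i$ finishes the proof.
\end{proof}

\subsection{Influences along the height order}

Fix a model $\mu$ and a configuration $\sigma$ in its support. Let $\mu^u$ be the model obtained by conditioning on the spins of $\sigma$ at all vertices higher than $u$. Let $\hat p_u$ and $\hat s_u$ be the marginal of $u$ and the value of $s_u$ in $\mu^u$. For $v\prec u$, let $\Psi(u,v)$ be the influence \eqref{eq:influence} in $\mu^u$, taken to be $0$ if $\hat p_u=0$. Write $(\Psi a)_u=\sum_{v\prec u}\Psi(u,v)a_v$. All of these depend on $\sigma$.

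\begin{proposition}\label{prop:master}
For every $\sigma$ and every $a\in\mathbb R^V$,
\[ \sum_u\frac{(\Psi a)_u^2}{1+\hat s_u}\le C\sum_v\mu_va_v^2 . \]
\end{proposition}

\begin{proof}
Fix $u$ and use the path expansion in $\mu^u$. All vertices higher than $u$ are deleted, so we may restrict every sum to paths $\gamma$ from $u$ whose reversal is climbing. Write $v$ for the last vertex of $\gamma$, and $\gamma^-$ for $\gamma$ with $v$ removed. Set $W=1$ on the path of length zero.

The model $(\mu^u)^{(1)}$ is obtained from $\mu$ by deleting a subset of $U_v$. The function $t\mapsto t^2/(t+\beta_v)$ is increasing, and multiplying $t$ by $M\ge1$ multiplies it by at most $M^2$. So Lemmas~\ref{lem:above} and~\ref{lem:path} give
\begin{equation}\label{eq:stable}
p_\ell^2\le C\mu_v(p_\ell+\beta_v)e^{\eta L(\gamma)/2}.
\end{equation}
Since $p_{\ell-1}e^{\eta(1+s_{\ell-1})}\le C$ and $L(\gamma)\ge\ell-1$, it follows that
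\begin{equation}\label{eq:product}
(p_1\cdots p_\ell)^2\le Ce^{-\eta\ell/2}\mu_v\big(W(\gamma)+\beta_vW(\gamma^-)\big).
\end{equation}

Put $X_\ell=d^\ell\sum_{|\gamma|=\ell}W(\gamma)x_v/x_u$. Then $X_0=1$ and $X_1\le d\hat s_u$. For a path with last edge $wv$, let $Y(\gamma)=y_{wv}/x_u\le1$. By \eqref{eq:heights}, this $Y$ is admissible in \eqref{eq:energy}. By \eqref{eq:edge},
\[ \frac{x_v}{x_u}\le Y(\gamma)^\kappa+\frac{x_w}{dx_u}. \]
The two bounds in \eqref{eq:energy} now give $X_\ell\le d\hat s_u+X_{\ell-1}$ for $\ell\ge2$. Hence $X_\ell\le\ell d\hat s_u$ for all $\ell\ge1$. Moreover, by \eqref{eq:beta},
\[ d^\ell\sum_{|\gamma|=\ell}\beta_vW(\gamma^-)\frac{x_v}{x_u}\le d^2X_{\ell-1}. \]

Combining \eqref{eq:influence}, \eqref{eq:product} and Cauchy--Schwarz yields
\[ (\Psi a)_u^2\le C\Big(\sum_{\ell\ge1}e^{-\eta\ell/4}(X_\ell+d^2X_{\ell-1})\Big)\Big(\sum_{\gamma}e^{-\eta|\gamma|/4}d^{-|\gamma|}\frac{x_u}{x_v}\mu_va_v^2\Big). \]
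The first factor is at most $C(1+\hat s_u)$. Sum the second factor over $u$, and group the paths by their last vertex $v$. By Lemma~\ref{lem:walks}(a), the coefficient of $\mu_va_v^2$ is at most $2\sum_\ell e^{-\eta\ell/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ei}}

Reveal the spins from highest to lowest. Revealing $u$ changes the conditional $\mu$-marginal of each $v\prec u$ by $(\sigma_u-\hat p_u)\Psi(u,v)$. By orthogonality of martingale increments,
\[ \Var_\mu\Big(\sum_va_v\sigma_v\Big)=\E_\mu\sum_u\hat p_u(1-\hat p_u)\big(a_u+(\Psi a)_u\big)^2 . \]
We have $\E_\mu\hat p_u=\mu_u$, and $\hat p_u\le\zeta/(1+\hat s_u)$ by \eqref{eq:basic}. Minkowski's inequality and Proposition~\ref{prop:master} give \eqref{eq:si}.

For \eqref{eq:ei}, let $\hat q_u$ be the conditional probability under $\nu$ that $u$ is occupied, given the higher spins. Let $m_v=\E_\nu\hat p_v$. Convexity and the chain rule give
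\begin{equation}\label{eq:chain}
\sum_vh(\nu_v,m_v)\le\sum_v\E_\nu h(\hat q_v,\hat p_v)\le\KL\nu\mu .
\end{equation}
Summing the increments above and taking expectations under $\nu$ gives
\[ m_v-\mu_v=\E_\nu\sum_{u\succ v}(\hat q_u-\hat p_u)\Psi(u,v). \]
Take $a_v=(m_v-\mu_v)/\mu_v$, with $a_v=0$ if $\mu_v=0$, and let $\chi=\sum_v\mu_va_v^2$. By Cauchy--Schwarz and Proposition~\ref{prop:master},
\[ \chi=\E_\nu\sum_u(\hat q_u-\hat p_u)(\Psi a)_u\le\Big(\E_\nu\sum_u(1+\hat s_u)(\hat q_u-\hat p_u)^2\Big)^{1/2}(C\chi)^{1/2}. \]
Since $\hat p_u\le e^{2-\hat s_u}$, Lemma~\ref{lem:h}(e) and \eqref{eq:chain} bound the last expectation by $9\KL\nu\mu$. Thus $\chi\le C\KL\nu\mu$. Finally, Lemma~\ref{lem:h}(c) and \eqref{eq:chain} give $\sum_vh(\nu_v,\mu_v)\le2\KL\nu\mu+\chi$. \qed

\section{Marginals at small fugacity}\label{sec:small}

In this section $\mu$ is the hardcore model with uniform fugacity $\zeta$ on an induced subgraph of $G$, and $z$ ranges over the vertices of that subgraph. Let $E_z$ be the event that $N[z]$ is unoccupied, so that $\mu_z=\zeta\mu(E_z)$. For a distribution $\nu$, put $\alpha_z=\zeta\nu(E_z)$ and
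\begin{equation}\label{eq:functionals}
D=\KL\nu\mu,\quad H=\sum_zh(\nu_z,\mu_z),\quad A=\sum_zh(\alpha_z,\mu_z),\quad B=\sum_z(\sqrt{\nu_z}-\sqrt{\alpha_z})^2 .
\end{equation}
Up to a common factor, $\alpha_z$ and $\nu_z$ are the rates at which the Glauber dynamics adds and removes $z$. An update at $z$ moves $\nu_z$ toward $\alpha_z$, so we would like $A$ to be smaller than $H$.

\begin{theorem}\label{thm:small}
There are $\zeta_0,c_0,C_0>0$, depending only on $d$ and $\delta$, such that for all $\zeta\le\zeta_0$ and all $\nu$,
\begin{equation}\label{eq:small}
A-H\le-c_0(H-D/2)+C_0B .
\end{equation}
\end{theorem}

Fix $\tau=1/(80(2d+1))$. Throughout the section, $\zeta$ is sufficiently small in terms of $d$ and $\delta$. We treat small and large values of $|\alpha_z/\mu_z-1|$ separately.

\begin{lemma}\label{lem:linear}
Let $Z_0=\{z:|\alpha_z/\mu_z-1|\le\tau\}$. Then $\sum_{z\in Z_0}h(\alpha_z,\mu_z)\le D/16$.
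\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walks}(a), every vertex has at most $2d$ higher neighbors. So $Z_0$ is a union of at most $2d+1$ independent sets. Let $I$ be one of them, and put $t_z=\alpha_z/\mu_z-1$ and $S=\sum_{z\in I}\mu_zt_z^2$. By Lemma~\ref{lem:h}(a), it suffices to show $S\le5\tau D$.

Let $\mathbf 1_z$ indicate that $N(z)$ is unoccupied. For $a\in\mathbb R^I$, write $X_a=\zeta\sum_{z\in I}a_z\mathbf 1_z$. Put $b=t/(4\tau)$, so that $|b_z|\le1/4$. For $r\in[0,1]$, change the fugacity of each $z\in I$ to the value $\zeta_z\in[\zeta/2,2\zeta]$ given by $1+\zeta_z=(1+\zeta)e^{r\zeta b_z}$. Denote expectation in the resulting model by $\E_r$. Its marginal on $V\setminus I$ is that of $\mu$ tilted by $e^{rX_b}$.

Given the spins outside $I$, the spins in $I$ are independent with means $\pi_z\mathbf 1_z$, where $\pi_z=\zeta_z/(1+\zeta_z)$. The law of total variance and \eqref{eq:si} give
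\[ \Var_r\Big(\sum_{z\in I}a_z\pi_z\mathbf 1_z\Big)=\Var_r\Big(\sum_{z\in I}a_z\sigma_z\Big)-\sum_{z\in I}a_z^2(1-\pi_z)\E_r\sigma_z\le C\sqrt\zeta\sum_{z\in I}a_z^2\E_r\sigma_z . \]
After rescaling $a$, this says $\Var_rX_a\le C\sqrt\zeta\,\E_rX_{a^2}$ for all $a$. In particular,
\[ \frac{\partial}{\partial r}\E_rX_{b^2}=\Cov_r(X_b,X_{b^2})\le C\sqrt\zeta\,\E_rX_{b^2}. \]
So $\E_rX_{b^2}\le C\,\E_0X_{b^2}\le CS$, and $\Var_rX_b\le C\sqrt\zeta S$. Integrating twice in $r$ gives $\log\E_\mu e^{X_b}\le\E_\mu X_b+C\sqrt\zeta S$. Hence $\E_\nu X_b-\E_\mu X_b\le D+C\sqrt\zeta S$.

The indicator of $E_z$ is $\mathbf 1_z-\sigma_z$. By Lemma~\ref{lem:h}(b), $-t_z(\nu_z-\mu_z)\le h(\nu_z,\mu_z)+\mu_zt_z^2$. Therefore
\[ S=4\tau(\E_\nu X_b-\E_\mu X_b)-\zeta\sum_{z\in I}t_z(\nu_z-\mu_z)\le4\tau D+C\sqrt\zeta S+\zeta(H+S). \]
Since $H\le CD$ by \eqref{eq:ei}, this gives $S\le5\tau D$ for small $\zeta$.
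\end{proof}

\begin{lemma}\label{lem:large}
Let $\tau'=\tau/(28d^3)$. Let $Z_1$ consist of those $z\notin Z_0$ for which $\alpha_z>\mu_z$ or $\max_{u\in N[z]}\nu_u\le\tau'$. Then $\sum_{z\in Z_1}h(\alpha_z,\mu_z)\le C\zeta D$.
\end{lemma}

\begin{proof}
Reveal the closed neighborhoods of the vertices of $G$, from the highest vertex to the lowest. Just before the turn of $z$, the revealed set is $U_z$, and that turn determines $E_z$. Put $n_z=\zeta\,\E_\nu\,\mu(E_z\mid\sigma\cap U_z)$. The chain rule, data processing and convexity give
\begin{equation}\label{eq:blocks}
\sum_zh(\alpha_z,n_z)\le\zeta D .
\end{equation}

Let $\xi=\sigma\cap U_z$. If $\xi$ meets $N[z]$, then $\mu(E_z\mid\xi)=0$. Otherwise $\mu(E_z\mid\xi)$ is the probability of $E_z$ after deleting $T=U_z\cup N(\xi)$. Apply Lemma~\ref{lem:sensitivity} at $z$ with $J=N(z)$. A path in $\Gamma_\ell$ becomes a climbing path after at most two more steps. First step into $\xi$ if its end is outside $U_z$, and then step to a vertex higher than $z$ if necessary. Hence $|\Gamma_\ell|\le6d^{\ell+2}$. By \eqref{eq:crude} and \eqref{eq:basic},
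\[ e^{-C\zeta}\le\mu(E_z\mid\xi)/\mu(E_z)\le e^{C\zeta}. \]
The case $\ell=1$ of the count also shows $|N[z]\cap U_z|\le7d^3$.

It follows that $n_z\le(1+\tau/2)\mu_z$ for every $z$. If $\max_{u\in N[z]}\nu_u\le\tau'$, then $\xi$ meets $N[z]$ with $\nu$-probability at most $\tau/4$, so also $n_z\ge(1-\tau/2)\mu_z$. Thus each $z\in Z_1$ satisfies either $\alpha_z>(1+\tau)\mu_z$ and $n_z\le(1+\tau/2)\mu_z$, or $\alpha_z<(1-\tau)\mu_z$ and $n_z\ge(1-\tau/2)\mu_z$. In both cases $h(\alpha_z,\mu_z)\le Ch(\alpha_z,n_z)$, and \eqref{eq:blocks} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $H_+$ be the part of the sum $H$ that comes from vertices with $\nu_z>6\mu_z$. We prove two bounds on $A$, in which $H_+$ appears with opposite signs.

A vertex $z\notin Z_0\cup Z_1$ has $h(\alpha_z,\mu_z)\le\mu_z$, and lies in $N[u]$ for some $u$ with $\nu_u>\tau'$. Applying \eqref{eq:ei} to the distribution $\mu(\cdot\mid u\in\sigma)$ gives $\sum_{z\in N[u]}\mu_z\le C\log(1/\mu_u)$. Since $\mu_u\le\zeta$ is small, we have $\nu_u>6\mu_u$ and $h(\nu_u,\mu_u)\ge\frac{\tau'}2\log(1/\mu_u)$. Together with Lemmas~\ref{lem:linear} and~\ref{lem:large}, this shows
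\begin{equation}\label{eq:A1}
A\le D/8+C_1H_+
\end{equation}
for a constant $C_1=C_1(d,\delta)$. Put $t=1/(1+2C_1)$.

For the second bound we consider three kinds of vertices.
\begin{itemize}
\item Vertices with $\alpha_z>3\mu_z$ lie in $Z_1$, so they contribute at most $C\zeta D$ to $A$.
\item If $\alpha_z\le3\mu_z$ and $\nu_z>6\mu_z$, then $h(\alpha_z,\mu_z)\le2\mu_z\le\frac12h(\nu_z,\mu_z)$.
\item If $\alpha_z\le3\mu_z$ and $\nu_z\le6\mu_z$, then $h(\alpha_z,\mu_z)\le(1+t/2)h(\nu_z,\mu_z)+C(\sqrt{\nu_z}-\sqrt{\alpha_z})^2$. This holds because $r\mapsto\sqrt{h(r^2,1)}$ is Lipschitz on $[0,3]$.
\end{itemize}
Summing gives
\begin{equation}\label{eq:A2}
A\le(1+t/2)H-H_+/2+CB+C\zeta D .
\end{equation}
Add $t$ times \eqref{eq:A1} to $1-t$ times \eqref{eq:A2}. The terms in $H_+$ cancel. For small $\zeta$ we obtain $A\le(1-t/2)H+tD/4+CB$, which is \eqref{eq:small} with $c_0=t/2$.
\end{proof}

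\section{Comparison of Glauber dynamics and thinning}\label{sec:comparison}

We now turn the two static inequalities into entropy decay. This section uses no assumption on $\rho(G)$.

\begin{theorem}\label{thm:comparison}
Let $\mu$ be the hardcore model with fugacity $\lambda\le e^2$ on an $n$-vertex graph. Let $c_0,C_0>0$ and $\theta_0\in(0,1/2]$. Suppose that for every induced subgraph and every distribution on its independent sets, the quantities \eqref{eq:functionals} satisfy
\begin{enumerate}
\item $H\le C_0D$ whenever $0<\zeta\le\lambda$;
\item $A-H\le-c_0(H-D/2)+C_0B$ whenever $0<\zeta\le\theta_0\lambda$.
\end{enumerate}
Then \eqref{eq:main} holds with $K$ depending only on $c_0$, $C_0$ and $\theta_0$.
\end{theorem}

By continuity we may assume that $\nu$ has full support, a property preserved by each $P_z$. Let $Q_\theta$ be the kernel that removes each element of $\sigma$ independently with probability $\theta$, leaving a set $\omega$. Put
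\[ \tilde\nu=\nu Q_\theta,\qquad\tilde\mu=\mu Q_\theta,\qquad F_\theta(\nu)=\KL{\tilde\nu}{\tilde\mu}. \]
Let $\nu^\omega$ and $\mu^\omega$ be the conditional laws of $\sigma\setminus\omega$ given $\omega$. Then $\mu^\omega$ is the hardcore model with fugacity $\zeta=\theta\lambda$ on $G-N[\omega]$.

Define $\alpha^\omega_z$ and the quantities \eqref{eq:functionals} for the pair $(\nu^\omega,\mu^\omega)$. Write $D_\theta,H_\theta,A_\theta,B_\theta$ for the averages of the latter over $\omega\sim\tilde\nu$. By the chain rule, $D_\theta=\KL\nu\mu-F_\theta(\nu)$. This function of $\theta$ is smooth on $[0,1)$ and continuous on $[0,1]$. It equals $0$ at $\theta=0$ and $\KL\nu\mu$ at $\theta=1$. Writing $\omega+z$ for $\omega\cup\{z\}$, we have for $z\notin N[\omega]$
\begin{equation}\label{eq:thin}
\tilde\nu(\omega+z)=\frac{1-\theta}\theta\tilde\nu(\omega)\nu^\omega_z,\qquad\tilde\mu(\omega+z)=\frac{1-\theta}\theta\tilde\mu(\omega)\mu^\omega_z .
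\end{equation}

The following identity underlies the negative-fields localization of \cite{CE}.

\begin{lemma}\label{lem:derivative}
For $0<\theta<1$, we have $\theta\,\partial_\theta D_\theta=H_\theta$.
\end{lemma}

\begin{proof}
As $\theta$ grows, each element of $\omega$ is removed at rate $1/(1-\theta)$. With $g=\tilde\nu/\tilde\mu$, this gives
\[ \partial_\theta F_\theta(\nu)=\sum_\omega\big(\log g\;\partial_\theta\tilde\nu-g\,\partial_\theta\tilde\mu\big)(\omega)=-\frac1{1-\theta}\sum_\omega\sum_{z\notin N[\omega]}\tilde\mu(\omega+z)\,h\big(g(\omega+z),g(\omega)\big). \]
By \eqref{eq:thin} and homogeneity, the last summand equals $\frac{1-\theta}\theta\tilde\nu(\omega)h(\nu_z^\omega,\mu_z^\omega)$.
\end{proof}

Next we track $F_\theta$ under the Glauber dynamics. Let
\[ \mathcal E=\sum_z\KL\nu{\nu P_z}=\sum_z\big(\KL\nu\mu-\KL{\nu P_z}\mu\big). \]

\begin{lemma}\label{lem:step}
For $0<\theta<1$, we have $B_\theta\le(1+\lambda)\theta\,\mathcal E$ and
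\[ \sum_z\big(F_\theta(\nu P_z)-F_\theta(\nu)\big)\le\frac{1-\theta}{(1+\lambda)\theta}(A_\theta-H_\theta)+\log(e/\theta)\,\mathcal E . \]
\end{lemma}

\begin{proof}
Fix $z$. For $\omega$ disjoint from $N[z]$,
\begin{equation}\label{eq:flows}
\tilde\nu(\omega)\nu_z^\omega=\theta\sum_\sigma\nu(\sigma+z)Q_\theta(\sigma,\omega),\qquad\tilde\nu(\omega)\alpha_z^\omega=\theta\lambda\sum_\sigma\nu(\sigma)Q_\theta(\sigma,\omega),
\end{equation}
where $\sigma$ ranges over independent sets disjoint from $N[z]$. The function $(\sqrt a-\sqrt b)^2$ is convex and homogeneous. So, with $f=\nu/\mu$, the contribution of $z$ to $B_\theta$ is at most
\[ \theta\sum_\sigma\big(\sqrt{\nu(\sigma+z)}-\sqrt{\lambda\nu(\sigma)}\big)^2=(1+\lambda)\theta\,\E_\mu\Var_z\sqrt f\le(1+\lambda)\theta\,\E_\mu\Ent_zf . \]
Here $\Var_z$ and $\Ent_z$ are taken conditionally on all other spins, and we used the standard inequality $\Var\sqrt f\le\Ent f$. Since $\E_\mu\Ent_zf=\KL\nu{\nu P_z}$, the first claim follows.

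Let $\tilde\nu'=\nu P_zQ_\theta$. The measures $\tilde\nu'$ and $\tilde\nu$ give equal mass to each pair $\{\omega,\omega+z\}$ with $\omega\cap N[z]=\emptyset$, and they agree outside these pairs. We have $\nu P_z(\sigma+z)=\frac\lambda{1+\lambda}(\nu(\sigma+z)+\nu(\sigma))$, so \eqref{eq:flows} gives
\[ \tilde\nu'(\omega+z)=\frac{1-\theta}\theta\tilde\nu(\omega)\,\frac{\lambda\nu_z^\omega+\alpha_z^\omega}{1+\lambda}. \]
Because the mass of a pair is conserved, its contribution to $F_\theta(\nu P_z)-F_\theta(\nu)$ is unchanged if we multiply $\tilde\mu$ on the pair by $\tilde\nu(\omega)/\tilde\mu(\omega)$. By \eqref{eq:thin}, that contribution is therefore
\[ \frac{1-\theta}\theta\tilde\nu(\omega)\Big[h\Big(\frac{\lambda\nu_z^\omega+\alpha_z^\omega}{1+\lambda},\mu_z^\omega\Big)-h(\nu_z^\omega,\mu_z^\omega)\Big]+h\big(\tilde\nu'(\omega),\tilde\nu(\omega)\big). \]
By convexity, the bracket is at most $\frac1{1+\lambda}\big(h(\alpha_z^\omega,\mu_z^\omega)-h(\nu_z^\omega,\mu_z^\omega)\big)$. For the last term, note that $\tilde\nu'(\omega)\le\tilde\nu(\omega)+\tilde\nu(\omega+z)\le\tilde\nu(\omega)/\theta$. By Lemma~\ref{lem:h}(d) and data processing, its sum over $\omega$ is at most
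\[ \log(e/\theta)\KL{\tilde\nu}{\tilde\nu'}\le\log(e/\theta)\KL\nu{\nu P_z}. \]
Summing over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
For a constant $M\ge1$ to be chosen, define
\[ \mathcal L(\nu)=M\,\KL\nu\mu+\int_0^{\theta_0}\frac{1+\lambda}{(1-\theta)\sqrt\theta}\,F_\theta(\nu)\,d\theta . \]
This functional is convex in $\nu$. By data processing,
\begin{equation}\label{eq:equivalent}
M\,\KL\nu\mu\le\mathcal L(\nu)\le(M+40)\,\KL\nu\mu .
\end{equation}
Lemma~\ref{lem:step} gives, for an absolute constant $C_2$,
\[ \sum_z\big(\mathcal L(\nu P_z)-\mathcal L(\nu)\big)\le(C_2-M)\,\mathcal E+\int_0^{\theta_0}\theta^{-3/2}(A_\theta-H_\theta)\,d\theta . \]
By Lemma~\ref{lem:derivative}, $\theta^{-3/2}(H_\theta-D_\theta/2)=\partial_\theta(\theta^{-1/2}D_\theta)$. Also $D_\theta=O(\theta)$ as $\theta\to0$. So the second hypothesis and the bound on $B_\theta$ show that the integral is at most
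\[ -c_0\theta_0^{-1/2}D_{\theta_0}+2C_0(1+\lambda)\,\mathcal E . \]
The first hypothesis and Lemma~\ref{lem:derivative} give $\theta\,\partial_\theta D_\theta\le C_0D_\theta$. Integrating from $\theta_0$ to $1$ yields $D_{\theta_0}\ge\theta_0^{C_0}\KL\nu\mu$.

Choose $M=1+C_2+2C_0(1+e^2)$. By convexity and \eqref{eq:equivalent},
\[ \mathcal L(\nu P)\le\frac1n\sum_z\mathcal L(\nu P_z)\le\Big(1-\frac{c_0\theta_0^{C_0}}{(M+40)\,n}\Big)\mathcal L(\nu). \]
Iterating and using \eqref{eq:equivalent} once more proves \eqref{eq:main}.
\end{proof}

\section{Sampling in the hardcore model}\label{sec:sampling}

It remains to check that the constants are uniform in $d$ when $\Delta/d$ is bounded. Marginals are then stable under all pinnings, and we can argue as in \cite{CE,CFYZ22}.

\begin{proposition}\label{prop:uniform}
If $G$ has maximum degree $\Delta\le bd$, then the hypotheses of Theorem~\ref{thm:comparison} hold with constants that depend only on $b$ and $\delta$.
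\end{proposition}

\begin{proof}
In this proof, $C$ and $c$ depend only on $b$ and $\delta$. After halving $\delta$ again, we may assume $e^c\lambda\le\bar\lambda$.

\emph{First hypothesis.} Since $\bar\lambda\Delta\le16b$, every model has $\lambda_v/C\le\mu_v\le\lambda_v$. In the proof of Proposition~\ref{prop:master}, we can therefore replace \eqref{eq:stable} by $p_\ell^2\le C\mu_vp_\ell$. The terms involving $\beta_v$ disappear, and the proposition holds with constant $Cd$. As $\hat p_u(1+\hat s_u)\le\bar\lambda\le16/d$, the proof of \eqref{eq:si} gives $\Var_\mu(\sum_va_v\sigma_v)\le C\sum_v\lambda_va_v^2$ for every model.

Now let $\mu$ have fugacities at most $\lambda$. Integrating the variance bound along exponential tilts gives
\[ \log\E_\mu e^{\sum_va_v(\sigma_v-\mu_v)}\le C\sum_v\mu_va_v^2\qquad\text{whenever }\|a\|_\infty\le c . \]
Choose $M\le C$ such that $\lambda_v\le M\mu_v$ for all $v$, and let $S=\{v:\mu_v>0,\ \nu_v\le2M\mu_v\}$. Take $a_v=c'(\nu_v/\mu_v-1)$ on $S$ and $a_v=0$ elsewhere, with $c'$ a small constant. The variational inequality and Lemma~\ref{lem:h}(a) give $\sum_{v\in S}h(\nu_v,\mu_v)\le CD$. For $v\notin S$, the bound $m_v\le\lambda_v\le M\mu_v$ gives $h(\nu_v,\mu_v)\le Ch(\nu_v,m_v)$. So \eqref{eq:chain} yields $H\le CD$.

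\emph{Second hypothesis.} Suppose $\zeta(\Delta+1)\le1/2$. Then $\mu(E_z)\ge1/2$, so Lemma~\ref{lem:h}(a) gives $A\le2\zeta\sum_z(\nu(E_z)-\mu(E_z))^2$. Let $\mathsf A$ be the adjacency matrix, and put $\mathsf M=I+2\mathsf A(I-\zeta\mathsf A)^{-1}$. This is a nonnegative symmetric matrix with row sums at most $4\Delta+1$.

Given the higher spins, changing the spin of $u$ changes the conditional $\mu$-probability of $E_z$ by at most $\mathsf M_{zu}$. This is trivial for $u\in N[z]$, and otherwise it follows from \eqref{eq:basic} and \eqref{eq:crude} with $T=N(u)$. Put $e_u=\E_\nu h(\hat q_u,\hat p_u)$, so that $\sum_ue_u\le D$. Lemma~\ref{lem:h}(a) gives $\E_\nu|\hat q_u-\hat p_u|\le2\sqrt{\zeta e_u}+e_u$. Revealing the spins in order, we obtain
\[ |\nu(E_z)-\mu(E_z)|\le\sum_u\mathsf M_{zu}\big(2\sqrt{\zeta e_u}+e_u\big). \]
The left side is at most $1$, so its square is at most $8\zeta(\sum_u\mathsf M_{zu}\sqrt{e_u})^2+2\sum_u\mathsf M_{zu}e_u$. Summing over $z$ gives $A\le C\zeta(\Delta+1)D$.

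Since $\lambda(\Delta+1)\le C$, a small constant $\theta_0$ ensures $A\le D/4$ for all $\zeta\le\theta_0\lambda$. This implies the second hypothesis with $c_0=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:ei} and~\ref{thm:small} verify the hypotheses of Theorem~\ref{thm:comparison} with $\theta_0=\min\{1/2,\zeta_0/e^2\}$. This proves \eqref{eq:main} with $K=K(d,\delta)$. Proposition~\ref{prop:uniform} gives the alternative $K=K(b,\delta)$.

If $\lambda\ge1/(2n)$, then $\KL\nu\mu\le\max_\sigma\log(1/\mu(\sigma))=O(n\log(2n))$. The mixing bound follows from \eqref{eq:main} and Pinsker's inequality. If $\lambda<1/(2n)$, then $\lambda\Delta\le1/2$, and the bound follows from the standard coupling argument \cite{LP}.
\end{proof}

To implement a step we follow \cite{EI2}. First toss a coin of bias $\lambda/(1+\lambda)$, and read the neighbors of the chosen vertex only if it lands heads. By Lemma~\ref{lem:walks}(a) the average degree is at most $4d$, so the expected cost is $O(1+\lambda d)=O(1)$.

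\begin{proof}[Proof of Corollary~\ref{cor:random}]
Bordenave, Lelarge, and Massouli\'e \cite{BLM} proved that for fixed $d>1$, the non-backtracking spectral radius of $G(n,d/n)$ converges to $d$ in probability. Choose $d'>d$ with $\lambda<\lambda_c(d')$, and apply Theorem~\ref{thm:main} with $d'$. For the lower bound, the graph has $\Omega(n)$ isolated vertices with probability $1-o(1)$. The dynamics restricted to them is a product chain, which needs $\Omega(n\log n)$ steps to mix \cite{LP}.
\end{proof}

\appendix
\section{Deferred proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Part (a) follows from $\log r\le r-1$, applied to $r=\sqrt{b/a}$ and to $r=a/b$. Part (b) follows by maximizing over $t$.

For (c), the case $m=0$ is trivial. Otherwise write $h(a,b)=h(a,m)+a\log(m/b)-m+b$. By (b), $a\log(m/b)\le h(a,m)+m(m/b-1)$, and (c) follows.

For (d), the case $a=0$ is trivial, so scale to $b=1$ and $a=e^t$. If $t\le0$, then $h(1,a)-h(a,1)=(1+e^t)(2\tanh(t/2)-t)\ge0$. If $t\ge0$, then
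\[ (1+t)h(1,a)-h(a,1)=2(e^t-1-t-t^2/2)\ge0 . \]

For (e), the ratio $h(a,b)/(a-b)^2=\int_0^1\frac{1-r}{b+r(a-b)}\,dr$ is decreasing in $a$. At $a=1$ it is at least $\max\{1/2,\log(1/b)-1\}\ge(3+\log(1/b))/9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Put $r_*=\log\frac d{d-1}$, $s_*=dr_*\in[1,2]$ and $\kappa=1-(d-1)r_*\in(0,1)$. The derivative of $\log(1-e^{-r})$ with respect to $\log r$ is $r/(e^r-1)$. This is decreasing in $r$ and equals $1-\kappa$ at $r_*$. Since $1-e^{-r_*}=1/d$, we get $dq_j\le(r_j/r_*)^{1-\kappa}$, where $r_j=-\log(1-q_j)$. By the weighted AM--GM inequality,
\[ d\sum_jq_jt_j^\kappa\le(1-\kappa)\frac s{r_*}+\kappa d=1+(d-1)(1+s-s_*). \]
Moreover $e^{s_*}=(d-1)\lambda_c(d)$ and $1/p\ge1+e^s/\bar\lambda$. Hence
\[ d\,p\sum_jq_jt_j^\kappa\le\frac{1+(d-1)(1+s-s_*)}{1+(d-1)e^{s-s_*}/(1-\delta)} . \]
Since $\sum_jq_j\le s$ and $\bar\lambda\le(1-\delta)e^2$, the quantity $p\sum_jq_j$ is bounded by the same fraction with $d-1$ replaced by $1$ and $s_*$ replaced by $2$.

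Now use $1+t\le e^t$, $d-1\ge1/2$ and $1\le s_*\le2$. For all $s\ge0$, both fractions are at most
\[ \min\{1-c\delta,\ C(1+s)e^{-s}\} \]
with absolute constants $c,C>0$. This is at most $e^{-\eta(1+s)}$ for a small enough $\eta=\eta(\delta)$.
\end{proof}

\end{document}
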